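\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tO}{\widetilde{\Omega}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A short proof of the error bounds for the sparse column-wise inverse operator under weak sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the error bounds of Wu, Wang and Liu for the sparse column-wise inverse operator (SCIO) estimator of a weakly sparse precision matrix. Each estimated column has at most twice the $\ell_1$ norm of the true column, and this gives the element-wise bound without any use of sparsity. One scalar inequality then gives the $\ell_1$ bound, both before and after symmetrization. The proof needs no index sets, cone condition or case distinction. It also removes one of the two conditions on the tuning parameter, weakens the other, and lowers the constants $4$, $16$, $66$ to $5/3$, $5$, $5$.
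\end{abstract}

\noindent\textbf{keywords:} high dimensional data, Lasso, precision matrix, SCIO, weak sparsity

\section{Introduction}

Many procedures for high dimensional data require an estimate of the precision matrix $\Omega=\Sigma^{-1}$, where $\Sigma$ is the population covariance matrix. When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix cannot be inverted, and some structure has to be assumed. A common choice is weak sparsity, which asks that $\Omega=(\omega_{ij})$ satisfy
\[
\max_{1\le j\le p}\sum_{i=1}^p|\omega_{ij}|^q\le s_p
\]
for some $q\in[0,1)$. With the convention $0^0=0$, the case $q=0$ is exact sparsity.

The estimators relevant here are of Dantzig type or of Lasso type. Among the former, \citet{CLL} introduced the constrained $\ell_1$ minimization estimator (CLIME) and bounded its error under weak sparsity, and \citet{CLZ} reached the minimax rates with an adaptive version. Among the latter, the graphical Lasso, the D-trace estimator and SCIO were analyzed by \citet{RWRY}, \citet{ZZ} and \citet{LL} respectively, all under exact sparsity and an irrepresentability condition. \citet{SZ} treated the scaled Lasso under a capped $\ell_1$ sparsity condition. Recently, \citet{Zhao} studied SCIO with normal-score correlations, assuming exact sparsity and a restricted eigenvalue condition.

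\citet{WWL} proved that SCIO attains the rates of CLIME under weak sparsity, with no irrepresentability condition. Their theorem is deterministic and allows any pilot estimator of $\Sigma$, and theirs is the only proof of it that we know. That proof derives a cone inequality and then bounds the $\ell_\infty$ error and the $\ell_1$ error of a column in terms of each other. The loop is closed by a case distinction and an upper bound on the tuning parameter. A further argument controls the effect of symmetrization.

In this article, we show that the loop can be avoided. The $\ell_\infty$ bound does not need the $\ell_1$ error to be small. It only needs the $\ell_1$ norm of the estimator to be bounded, which follows at once from the definition of SCIO. The $\ell_1$ bound is then obtained one coordinate at a time, from an inequality that applies equally to the symmetrized estimator.

The individual tools are not new. The basic inequality is standard for the Lasso and is also the starting point of \citet{WWL}. That it bounds the $\ell_1$ norm of the estimator is familiar from the slow-rate analysis of the Lasso \citep[proof of Theorem 7.20]{Wain}. Proving the $\ell_\infty$ bound first and deducing the $\ell_1$ bound is the plan of \citet[Theorem 6]{CLL} for CLIME, where the norm bound is built into the estimator. The identity \eqref{eq:identity} below is used in \citet[Section 7.2]{CLZ}, and \citet[Section 2.5]{vdG} gives a related sup-norm bound for regression. Our scalar inequality is a coordinate-wise form of the usual decomposability argument \citep{NRWY}. The contribution here is to observe that these tools, taken in this order, prove the whole theorem.

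Section 2 recalls the estimator and states the bounds. Section 3 converts them into convergence rates, and Section 4 has some closing comments. The proofs are in the Appendix.

\section{Main results}

We write $|a|_1=\sum_j|a_j|$ and $|a|_\infty=\max_j|a_j|$ for a vector $a$. For a matrix $A=(a_{ij})$ we use
\begin{itemize}
\item the element-wise norm $\|A\|_\infty=\max_{i,j}|a_{ij}|$;
\item the matrix $\ell_1$ norm $\|A\|_{L_1}=\max_j\sum_i|a_{ij}|$;
\item the spectral norm $\|A\|_2$ and the Frobenius norm $\|A\|_F$.
\end{itemize}
The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $\beta_i^*=\Omega e_i$ is the $i$th column of $\Omega$.

\subsection{The SCIO estimator}

Given an estimator $\hS$ of $\Sigma$ and a tuning parameter $\lambda\ge0$, the method of \citet{LL} computes
\begin{equation}\label{eq:scio}
\hb_i\in\argmin_{b\in\mathbb R^p}\Big\{\frac12 b^\top\hS b-e_i^\top b+\lambda|b|_1\Big\},\qquad i=1,\dots,p.
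\end{equation}
Let $(\widehat\omega_{ij})$ be the matrix with columns $\hb_1,\dots,\hb_p$. The final estimator $\tO=(\widetilde\omega_{ij})$ keeps the entry of smaller magnitude from each symmetric pair: for $i\le j$,
\begin{equation}\label{eq:sym}
\widetilde\omega_{ij}=\widetilde\omega_{ji}=
\begin{cases}
\widehat\omega_{ij}&\text{if }|\widehat\omega_{ij}|\le|\widehat\omega_{ji}|,\\
\widehat\omega_{ji}&\text{otherwise.}
\end{cases}
\end{equation}

Throughout, $\hS$ is symmetric and positive semidefinite, possibly singular. This loses no generality. Replacing $\hS$ by its symmetric part leaves \eqref{eq:scio} unchanged and does not increase $\|\hS-\Sigma\|_\infty$. If that part has a negative eigenvalue, the objective is unbounded below and the estimator is not defined.

\subsection{Error bounds under weak sparsity}

As in \citet{CLL} and \citet{WWL}, the parameter space is
\[
\mathcal U_q(s_p,M_p)=\Big\{\Omega\succ0:\ \max_{j}\sum_{i=1}^p|\omega_{ij}|^q\le s_p,\ \|\Omega\|_{L_1}\le M_p\Big\},\qquad 0\le q<1.
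\]
Theorems 1 and 2 of \citet{WWL} make the two assumptions
\begin{equation}\label{eq:old}
\lambda\ge3\|\Omega\|_{L_1}\|\hS-\Sigma\|_\infty
\qquad\text{and}\qquad
\|\Omega\|_{L_1}^{-q}\lambda^{1-q}s_p\le\frac12 .
\end{equation}
We assume only that
\begin{equation}\label{eq:new}
\lambda\ge3\|\hS\Omega-I\|_\infty .
\end{equation}
This follows from the first condition in \eqref{eq:old}, because $\hS\Omega-I=(\hS-\Sigma)\Omega$. Our first result concerns a single column.

\begin{theorem}\label{thm:1}
Let $\Omega\in\mathcal U_q(s_p,M_p)$ and let $\lambda$ satisfy \eqref{eq:new}. Then for each $i$ the problem \eqref{eq:scio} has a solution, and every solution satisfies
\[
|\hb_i-\beta_i^*|_\infty\le\frac53\|\Omega\|_{L_1}\lambda,
\qquad
|\hb_i-\beta_i^*|_1\le5\big(\|\Omega\|_{L_1}\lambda\big)^{1-q}s_p .
\]
\end{theorem}

This contains Theorem 1 of \citet{WWL}, which gives these bounds under \eqref{eq:old} with the constants $4$ and $16$.

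\begin{remark}
The proof of the $\ell_\infty$ bound does not use sparsity, so that bound holds for every $\Omega\succ0$. If the minimum in \eqref{eq:scalar} is kept, the proof of the $\ell_1$ bound gives
\[
|\hb_i-\beta_i^*|_1\le5\sum_{j=1}^p\min\big\{|\omega_{ji}|,\ \|\Omega\|_{L_1}\lambda\big\}.
\]
This is the capped $\ell_1$ bound in Remark 1 of \citet{WWL}, with $5$ in place of $16$.
\end{remark}

Our second result says that both bounds survive the symmetrization \eqref{eq:sym} unchanged.

\begin{theorem}\label{thm:2}
Under the assumptions of Theorem \ref{thm:1},
\[
\|\tO-\Omega\|_\infty\le\frac53\|\Omega\|_{L_1}\lambda,
\qquad
\|\tO-\Omega\|_{L_1}\le5\big(\|\Omega\|_{L_1}\lambda\big)^{1-q}s_p .
\]
\end{theorem}

This contains Theorem 2 of \citet{WWL}, where the constants are $4$ and $66$. A symmetric $p\times p$ matrix $A$ has $\|A\|_2\le\|A\|_{L_1}$ and $\|A\|_F^2\le p\|A\|_{L_1}\|A\|_\infty$, so we also obtain
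\[
\|\tO-\Omega\|_2\le5\big(\|\Omega\|_{L_1}\lambda\big)^{1-q}s_p,
\qquad
\frac1p\|\tO-\Omega\|_F^2\le\frac{25}{3}\big(\|\Omega\|_{L_1}\lambda\big)^{2-q}s_p .
\]

\section{Applications of the error bounds}

The two corollaries below show what is gained by replacing \eqref{eq:old} with \eqref{eq:new}. Nothing in this section is used to prove the theorems.

\subsection{General pilot estimators}

We first suppose that only an element-wise bound on the pilot estimator is available.

\begin{corollary}\label{cor:1}
Let $\Omega\in\mathcal U_q(s_p,M_p)$, $\delta>0$ and $\lambda=3M_p\delta$. On the event $\|\hS-\Sigma\|_\infty\le\delta$,
\[
\|\tO-\Omega\|_\infty\le5M_p^2\delta,
\qquad
\|\tO-\Omega\|_{L_1}\le15\,s_pM_p^{2-2q}\delta^{1-q}.
\]
\end{corollary}

For $\delta$ of order $\sqrt{\log p/n}$, these are the rates that \citet[Corollaries 1--3]{WWL} obtain for the sample covariance matrix, a Huber-type estimator and rank-based estimators. Their growth condition (A1), namely $s_pM_p^{1-2q}=o\{(n/\log p)^{(1-q)/2}\}$, is no longer required. Corollary \ref{cor:1} can also be applied to each Kronecker factor in their matrix data model.

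\subsection{Sample covariance matrix}

Let $\hS$ be the sample covariance matrix of $n$ independent copies of a vector $X$ with mean $\mu$ and covariance matrix $\Sigma$, and put $Y=\Omega(X-\mu)$. Here \eqref{eq:new} can be verified directly, by the following known result.

\begin{proposition}[\citealp{LL}; see also Remark 3 of \citealp{WWL}]\label{prop:1}
Suppose that $\log p=o(n)$ and that, for some constants $\eta,K>0$ and all $i$,
\[
\mathbf E\exp\{\eta(X_i-\mu_i)^2\}\le K,\qquad \mathbf E\exp(\eta Y_i^2)\le K .
\]
Then there is a constant $C$ such that $\|\hS\Omega-I\|_\infty\le C\sqrt{\log p/n}$ with probability $1-O(p^{-1})$.
\end{proposition}

\begin{corollary}\label{cor:2}
In the setting of Proposition \ref{prop:1}, let $\Omega\in\mathcal U_q(s_p,M_p)$ and $\lambda=3C\sqrt{\log p/n}$. With probability $1-O(p^{-1})$,
\[
\|\tO-\Omega\|_\infty\le5CM_p\sqrt{\frac{\log p}{n}},
\qquad
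\|\tO-\Omega\|_{L_1}\le15\,s_p\bigg(CM_p\sqrt{\frac{\log p}{n}}\bigg)^{1-q}.
\]
\end{corollary}

These sharper rates are stated without proof in Remark 3 of \citet{WWL}. They too hold with no growth condition on $s_p$.

\section{Discussion}

This article shows that SCIO can be analyzed as directly as CLIME. Both estimators satisfy $|\hS\hb_i-e_i|_\infty\le\lambda$. CLIME has $|\hb_i|_1\le|\beta_i^*|_1$ whenever the true column is feasible. SCIO misses this inequality by at most one third of its $\ell_1$ error, and that slack affects only the constants.

The argument depends on comparing objective values one column at a time. For the graphical Lasso and the D-trace estimator, the same comparison controls only the sum of the $\ell_1$ norms of all the columns. It therefore does not answer the question of \citet{WWL} about optimal rates for those two estimators.

\section{Appendix}

The proofs of the two theorems are self-contained.

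\subsection{Proof of Theorem \ref{thm:1}}

If $\lambda=0$, then \eqref{eq:new} forces $\hS=\Sigma$, and $\beta_i^*$ is the only solution. So let $\lambda>0$. Drop the index $i$, let $F$ be the objective in \eqref{eq:scio}, and put $M=\|\Omega\|_{L_1}$ and $t=\frac53M\lambda$. By \eqref{eq:new}, the column $\hS\beta^*-e$ and the transpose $\Omega\hS-I$ of the matrix $\hS\Omega-I$ have entries at most $\lambda/3$ in absolute value.

\medskip\noindent\textbf{The size of $\hb$.}
The quadratic part of $F$ is convex, with gradient $\hS\beta^*-e$ at $\beta^*$. Hence, for every $b$,
\[
F(b)-F(\beta^*)\ \ge\ \lambda\Big(|b|_1-|\beta^*|_1-\frac13|b-\beta^*|_1\Big)\ \ge\ \frac{2\lambda}{3}\big(|b|_1-2|\beta^*|_1\big).
\]
So $F$ is coercive and has a minimizer. Any minimizer $\hb$ has $F(\hb)\le F(\beta^*)$, and therefore
\begin{equation}\label{eq:size}
|\hb|_1-|\beta^*|_1\le\frac13|\hb-\beta^*|_1
\qquad\text{and}\qquad
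|\hb|_1\le2|\beta^*|_1\le2M .
\end{equation}

\medskip\noindent\textbf{The $\ell_\infty$ bound.}
The first-order condition for \eqref{eq:scio} gives $|\hS\hb-e|_\infty\le\lambda$, and each row of the symmetric matrix $\Omega$ has $\ell_1$ norm at most $M$. Thus the identity
\begin{equation}\label{eq:identity}
\hb-\beta^*=\Omega(\hS\hb-e)-(\Omega\hS-I)\hb
\end{equation}
and \eqref{eq:size} give $|\hb-\beta^*|_\infty\le M\lambda+\frac\lambda3\cdot2M=t$.

\medskip\noindent\textbf{The $\ell_1$ bound.}
Let $x,y$ be real numbers with $|x-y|\le t$. Since $|x-y|-|x|\le|y|$ and $|y|-|x|\le t$,
\begin{equation}\label{eq:scalar}
|x-y|-|x|+|y|\ \le\ 2\min\{|y|,t\}\ \le\ 2t^{1-q}|y|^q .
\end{equation}
Summing over the coordinates, we get
\begin{equation}\label{eq:sum}
|b-\beta^*|_1\le|b|_1-|\beta^*|_1+2t^{1-q}s_p
\qquad\text{whenever } |b-\beta^*|_\infty\le t .
\end{equation}
For $b=\hb$, the right side is at most $\frac13|\hb-\beta^*|_1+2t^{1-q}s_p$ by \eqref{eq:size}. Hence
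\begin{equation}\label{eq:l1}
|\hb-\beta^*|_1\le3t^{1-q}s_p\le5(M\lambda)^{1-q}s_p ,
\end{equation}
as claimed. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:2}}

Both $\widehat\omega_{ij}$ and $\widehat\omega_{ji}$ lie within $t$ of $\omega_{ij}=\omega_{ji}$, so $\|\tO-\Omega\|_\infty\le t$. Thus \eqref{eq:sum} applies to each column $\tb$ of $\tO$. By \eqref{eq:sym} we have $|\tb|_1\le|\hb|_1$, so \eqref{eq:size} and \eqref{eq:l1} give
\[
|\tb-\beta^*|_1\le\frac13|\hb-\beta^*|_1+2t^{1-q}s_p\le3t^{1-q}s_p\le5(M\lambda)^{1-q}s_p
\]
for every column. \hfill$\square$

\subsection{Proof of the corollaries}

Condition \eqref{eq:new} holds on the event in Corollary \ref{cor:1}, since there $\|\hS\Omega-I\|_\infty\le M_p\delta$. For Corollary \ref{cor:2}, it holds on the event in Proposition \ref{prop:1}. In both cases, apply Theorem \ref{thm:2} and use $\|\Omega\|_{L_1}\le M_p$ and $3^{1-q}\le3$. \hfill$\square$

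\end{document}
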